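\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SUB}{\mathrm{SUB}}
\newcommand{\hc}{\hat{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large Rounding for Submodular Maximization with Knapsack Constraints:\\
Constant Loss for Four Constraints, Polynomial Loss for Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submodular maximization subject to a fixed number $d$ of knapsack constraints is
usually approximated by rounding a continuous relaxation. Kulik, Shachnai and Tamir
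converted any $\alpha$-approximation for the relaxation into an
$(\alpha-\eps)$-approximation for the discrete problem, and asked whether the loss
of $\eps$ can be avoided.

We determine the worst-case additive loss of rounding, up to logarithmic factors,
for every fixed $d$. On $n$ elements, and in units of the largest absolute marginal
value, it is $O(1)$ for $d\le4$, $O(\log n)$ for $d=5$, and
$\tilde\Theta(n^{1/2-2/(d-1)})$ for $d\ge6$. We then consider black-box conversions
for monotone functions, with fixed $d\ge6$ and $1-1/e<\alpha<1$. Keeping the ratio
$\alpha$ requires $\exp(\tilde\Omega(n^{1/2-2/(d-1)}))$ queries, even if the
continuous algorithm can be applied to every residual function. With the same access,
polynomial time suffices for $d\le4$. Without access to residual functions, the ratio
$\alpha-\eps$ is attainable in time $n^{O(\eps^{-\kappa})}$ for
$\kappa=2(d-1)/(d+3)$, and for no smaller $\kappa$.
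\end{abstract}

\section{Introduction}

Let $U$ be a universe of $n$ elements. For a function $f:2^U\to\R$ and a set
$T\subseteq U$, the \emph{residual function} is $f_T(S)=f(S\cup T)-f(T)$. The function
$f$ is \emph{submodular} if the marginal value $f_T(\{i\})$ of an element $i\notin T$
never increases as $T$ grows, and \emph{monotone} if all marginal values are
non-negative. In the problem $\SUB$ we have a value oracle for a non-negative
submodular $f$, a cost $c(i)\in\R_+^d$ for each element, and a budget $L\in\R_+^d$. A
set $S$ is \emph{feasible} if $\sum_{i\in S}c(i)\le L$. We look for a feasible set of
maximum value, and denote this value by $\OPT$.

The standard relaxation uses the \emph{extension by expectation}, or multilinear
extension, $F(y)=\E[f(R)]$. Here $R\sim y$ contains each $i$ independently with
probability $y_i$. The \emph{continuous problem} is to maximize $F$ over the feasible
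vectors, namely those $y\in[0,1]^U$ with $\sum_iy_ic(i)\le L$. We denote its optimum
by $F^*$.

Kulik, Shachnai and Tamir \cite{KST} proved that, for fixed $d$, an
$\alpha$-approximation for the continuous problem gives an
$(\alpha-O(\eps))$-approximation for $\SUB$. Their algorithm guesses about
$d\eps^{-4}$ elements, discards the elements that cost more than an $\eps^3$ fraction
of the remaining budget, and rounds the rest independently. They asked whether a
better rounding could preserve a ratio $\alpha<1$ exactly. They also raised the
question of how much the running time can be reduced.

Two special cases suggest that rounding should cost very little. If $f$ is linear,
a vertex of the polytope has at most $d$ fractional entries, so at most $d$ elements
are lost. If $d=1$, pipage rounding \cite{AS,CCPV} leaves one fractional entry and
does not decrease $F$. One might therefore expect that, for every fixed $d$, a
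fractional solution can be rounded at the price of a constant number of elements. We
show that this holds for four constraints and fails for six.

\subsection{Our Results}

Call $f$ \emph{$M$-bounded} if all its marginal values lie in $[-M,M]$. For $d\ge2$ let
\[
\gamma=\frac12-\frac{2}{d-1},\qquad
\kappa=\frac1{1-\gamma}=\frac{2(d-1)}{d+3},\qquad
\Gamma(k)=\begin{cases}1&d\le4,\\ \ln k&d=5,\\ k^{\gamma}&d\ge6.\end{cases}
\]
Our main example (Theorem~\ref{thm:gap}) is, for each $d\ge6$, a monotone instance with
all marginal values in $[1,3]$ in which
\[
\OPT=n\qquad\text{and}\qquad F^*\ge n+\Omega\big(n^{\gamma}/\sqrt{\ln n}\big).
\]
Every element costs an $O(1/n)$ fraction of the budget, so the gap is not caused by
big elements. The exponent $\gamma$ is the right one. For any non-negative $M$-bounded
submodular function, monotone or not, we round in polynomial time with additive loss
$O(M\,\Gamma(k))$, where $k=\max\{3,\min\{n,F^*/M\}\}$ (Theorem~\ref{thm:round}).

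We use these bounds to answer the question of \cite{KST} for black-box conversions.
Let $f$ be monotone with $f(\emptyset)=0$. An \emph{$\alpha$-solver} for $f$ receives a
sub-universe, $d$-dimensional costs and a budget. It returns a feasible vector whose
value under $F$ is at least $\alpha$ times the integral optimum of that instance. This is
how the continuous algorithm is used in \cite{KST}. A \emph{strong} $\alpha$-solver does
the same for any requested residual function $f_T$. An algorithm for a class of
functions that is closed under taking residuals provides a strong solver. A
\emph{reduction} is a randomized algorithm that accesses $f$ only through value queries
and solver queries. It achieves a ratio if it does so with probability at least $2/3$,
for every such $f$ and every valid solver.

The table gives the complexity of reductions for fixed $d$ and $\alpha<1$
(Theorems~\ref{thm:reduce} and~\ref{thm:lower}). The upper bounds are on running time.
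The lower bounds are on the number of queries; they assume $\alpha>1-1/e$ and need no
complexity assumption.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & ratio $\alpha$, strong solver & ratio $\alpha-\eps$, ordinary solver\\ \hline
$d\le4$, upper bound & $n^{O(1)}$ & $n^{O(1/\eps)}$\\
$d=5$, upper bound & $n^{O(\log n)}$ & $n^{O(\eps^{-1}\log(1/\eps))}$\\
$d\ge6$, upper bound & $n^{O(n^\gamma)}$ & $n^{O(\eps^{-\kappa})}$\\
$d\ge6$, lower bound & $\exp(\tilde\Omega(n^\gamma))$ &
 $\exp(\tilde\Omega(\eps^{-\kappa}))$, with $n=O(\eps^{-\kappa})$
\end{tabular}
\end{center}
No such lower bounds hold for $\alpha<1-1/e$, since the monotone algorithm of \cite{KST}
reaches these ratios with value queries alone.

\subsection{Related Work}

For a matroid constraint, pipage rounding loses nothing \cite{CCPV}. For one knapsack
and a monotone function, Sviridenko \cite{Sv} obtained the ratio $1-1/e$ by guessing
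three elements. The gain from the guessed elements pays for the one element that is
lost, and our exact reduction uses the same accounting.

For several knapsacks, independent rounding has a loss of square-root order.
Harris et al.\ \cite{HPST} showed that, with constant probability, deleting $O(\sqrt n)$
elements restores feasibility. They also gave a dependent rounding with
near-independence properties; see Bansal \cite{Ba} for another scheme that takes small
steps in the kernel of the constraints. Aggarwal \cite{Ag} gives an explicit relative
loss of $O(\sqrt\delta)$ when each cost is at most a $\delta$ fraction of the budget.
Thus the threshold $\eps^3$ of \cite{KST} can be raised to $\eps^2$. Our example shows
that no exponent below $2$ works for all $d$.

The lower bounds on the dependence on $\eps$ that \cite{KST} points to concern linear
functions. For these, time $n^{O(d/\eps)}$ suffices \cite{FC}, and Doron-Arad, Kulik and
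Manurangsi \cite{DKM} proved under Gap-ETH that this is optimal up to logarithmic
factors in the exponent. Since $\kappa>1$ for $d\ge6$, our lower bound has a stronger
dependence on $\eps$ than linear functions can give.

We borrow several tools. The example uses the classical fact that a matrix of
squared Euclidean distances has small rank. The rounding uses Minty's change of
variables for monotone maps \cite{Mi}. The query lower bounds hide an optimal set in a
function of the cardinality, following Nemhauser and Wolsey \cite{NW}.

\section{Instances with a Large Rounding Loss}

\subsection{Preliminaries}

\paragraph{Notation:}
We assume $d\ge2$, adding an empty constraint if necessary, and write $m=d-1$. Hidden
constants may depend on $d$, on $\alpha$, and on the fixed parameter $p$ below. The norm
$\|\cdot\|$ is Euclidean, $e_i$ is a unit coordinate vector, and $\one_S$ is the
indicator vector of $S$. The extension of a set function is denoted by the
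corresponding capital letter. Running times count oracle calls and arithmetic
operations. We measure how far $y$ is from being integral by
\[
V(y)=\sum_{i\in U}y_i(1-y_i).
\]
Two elementary lemmas on the derivatives of $F$ appear in Appendix~\ref{app}.

\paragraph{Overview:}
We look for a submodular function that \emph{gains} from the fluctuations of the cost
of $R\sim y$. A feasible set that uses the whole budget has no such fluctuations, so it
misses the gain. The function is built from a quadratic form that is positive on each
single element and non-positive between distinct elements. If the elements are
$\delta$-separated points in dimension $m$, the positive terms can have size
$\delta^2\approx n^{-2/m}$. To make the marginal values bounded we divide by roughly
$\sqrt n$ and truncate. The gain that remains is about $n\delta^2/\sqrt n=n^\gamma$.

\subsection{The Construction}\label{sec:construction}

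Fix $d\ge6$ and an integer $p\ge2$, and let $\rho=1/p$. Let $\ell$ be a large integer and
$\delta=1/\ell$. Split the non-zero points of the grid $\delta\mathbb{Z}^m\cap[-1,1]^m$
into pairs $\{\theta,-\theta\}$, and classify the pairs by $\|\theta\|$. There are at most
$m\ell^2$ classes. Divide each class into \emph{blocks} of $p$ pairs, discarding fewer
than $p$ pairs per class. The remaining points $\theta_i$ form the universe $U$, so
$n=\Theta(\ell^m)$. Put $K=\rho n$. The costs and the budget are
\[
c_r(i)=2+\theta_{i,r}\quad(1\le r\le m),\qquad
c_d(i)=2m-\sum_{r=1}^m\theta_{i,r},\qquad L=\rho\sum_{i\in U}c(i).
\]
The entries of each $c(i)$ sum to $4m$. Hence a feasible set has at most $K$ elements.

A \emph{transversal} is a set that consists of one pair from each block. Define
\[
\hc(i)=\big(c(i),\,1+\|\theta_i\|^2\big)\in[1,3m]^{d+1},\qquad
z(S)=\sum_{i\in S}\hc(i)-\rho\sum_{i\in U}\hc(i).
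\]
All pairs in a block have the same total $\hc$. Therefore every transversal $O$
satisfies $z(O)=0$. In particular, $O$ is feasible and $|O|=K$.

\begin{lemma}\label{lem:g}
For all large $\ell$ there are a $1$-bounded submodular function $g:2^U\to\R$ and a
number $\Lambda=\Theta(n^\gamma/\sqrt{\ln n})$ such that
\begin{enumerate}
\item $g(\emptyset)=0$, and $g(O)=0$ for every transversal $O$;
\item $g(S)\le K-|S|$ for every feasible $S$;
\item $G(y)\ge\Lambda$ for every convex combination $y$ of transversals with $V(y)\ge K/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R^{d+1}$ define the linear maps
\[
N(z)=\frac{z_1+\dots+z_d}{4m},\qquad D(z)=\big(z_r-2N(z)\big)_{r=1}^m,\qquad
Q(z)=z_{d+1}-N(z).
\]
Their values at $\hc(i)$ are $1$, $\theta_i$ and $\|\theta_i\|^2$. Consider the quadratic form
\[
q(z)=\|D(z)\|^2-N(z)Q(z)+\tfrac12\delta^2N(z)^2 .
\]
Its Hessian satisfies
\begin{equation}\label{eq:q}
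\hc(i)^{\top}(\nabla^2q)\,\hc(j)
=2\ip{\theta_i}{\theta_j}-\|\theta_i\|^2-\|\theta_j\|^2+\delta^2
=\delta^2-\|\theta_i-\theta_j\|^2 .
\end{equation}
This is non-positive for $i\ne j$, whereas $q(\hc(i))=\delta^2/2$.

To truncate $q$, fix two twice continuously differentiable functions. The first,
$\chi:\R^{d+1}\to[0,1]$, equals $1$ for $\|z\|_\infty\le1$ and $0$ for
$\|z\|_\infty\ge2$. The second, $\omega:\R\to\R_+$, is even and convex, vanishes on
$[-\frac12,\frac12]$, has a bounded derivative, and satisfies $\omega''\ge1$ on $[1,2]$.
Let $A$ be an upper bound on $|u^\top\nabla^2(\chi q)(z)\,u'|$ over all $z$, all
$u,u'\in[1,3m]^{d+1}$ and all $\delta\in[0,1]$. This bound depends only on $d$. Set
\[
\Phi(z)=\chi(z)q(z)-A\sum_{r=1}^{d+1}\omega(z_r),\qquad
B=6m\sqrt{n\ln n},\qquad g_1(S)=B\,\Phi\big(z(S)/B\big).
\]

\begin{claim}
The function $g_1$ is submodular.
\end{claim}
\begin{proof}
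For distinct $i,j\notin S$, the second difference of $g_1$ at $S$ in the elements $i,j$
is a positive multiple of an average of values $\hc(i)^\top\nabla^2\Phi(z)\,\hc(j)$. We
show that each such value is non-positive. All entries of $\hc(i)$ and $\hc(j)$ are at
least $1$, so the sum in $\Phi$ contributes at most $-A\sum_r\omega''(z_r)\le0$. The term
$\chi q$ contributes at most $0$ when $\|z\|_\infty<1$, by \eqref{eq:q}, and exactly $0$
when $\|z\|_\infty>2$. In the remaining case it contributes at most $A$, and some $r$
has $\omega''(z_r)\ge1$.
\end{proof}

\begin{claim}\label{cl:feasible}
For a constant $C$, the function $g_1$ is $C$-bounded and $g_1(S)\le C(K-|S|)$ for every
feasible $S$.
\end{claim}
\begin{proof}
The gradient of $z\mapsto B\Phi(z/B)$ is bounded by a constant, which gives the first
statement. If $S$ is feasible, the first $d$ entries of $z(S)$ are non-positive and sum
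to $-4m(K-|S|)$. Replacing them by zeros changes the value by $O(K-|S|)$. At the
resulting point $N$ and $D$ vanish, so $q$ vanishes and the value is at most $0$.
\end{proof}

\begin{claim}\label{cl:gain}
If $y$ is a convex combination of transversals, then
$G_1(y)\ge\delta^2V(y)/(2B)-O(n^{-1/2})$.
\end{claim}
\begin{proof}
Let $R\sim y$, and let $X_i$ indicate that $i\in R$. As $z$ vanishes on transversals,
$z(R)=\sum_i(X_i-y_i)\hc(i)$. By independence,
\[
\E[q(z(R))]=\sum_iy_i(1-y_i)\,q(\hc(i))=\tfrac12\delta^2V(y).
\]
We have $g_1(R)=q(z(R))/B$ whenever $\|z(R)\|_\infty\le B/2$. By Hoeffding's inequality,
this condition fails with probability at most
$2(d+1)\exp(-B^2/(18m^2n))=O(n^{-2})$. Since $\|z(R)\|=O(n)$, both $|g_1(R)|$ and
$|q(z(R))|/B$ are always $O(n^{3/2})$.
\end{proof}

For a transversal $O$ we have $g_1(O)=0$, and so $|g_1(\emptyset)|\le CK$. Define
\[
g(S)=\frac1{2C}\Big(g_1(S)-\big(1-|S|/K\big)\,g_1(\emptyset)\Big).
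\]
This function is submodular and $1$-bounded. Property 1 is immediate, and Property 2
follows from Claim~\ref{cl:feasible}. In Property 3 we have $\sum_iy_i=K$, so
$G(y)=G_1(y)/(2C)$. By Claim~\ref{cl:gain} we may take $\Lambda=\delta^2K/(32CB)$, which
is $\Theta(n^\gamma/\sqrt{\ln n})$.
\end{proof}

\begin{theorem}\label{thm:gap}
For every $d\ge6$ and infinitely many $n$, there is an instance of $\SUB$ with $n$
elements in which $f(\emptyset)=0$, all marginal values lie in $[1,3]$, all costs satisfy
$c(i)\le 3L/n$, and
\[
\OPT=n,\qquad F^*\ge n+\Omega\big(n^\gamma/\sqrt{\ln n}\big).
\]
\end{theorem}

\begin{proof}
Take $p=2$ and $f(S)=2|S|+g(S)$. A feasible set has $f(S)\le|S|+K\le2K=n$, with equality
for transversals. The vector $x=(\frac12,\dots,\frac12)$ is the average of all
transversals, and $V(x)=K/2$. Hence $x$ is feasible and $F(x)\ge n+\Lambda$. The bound on
the costs holds because $L=(n,\dots,n,mn)$.
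\end{proof}

The relative gap is $\tilde\Omega(n^{-1/\kappa})$. So for $\kappa'<\kappa$, the assumption
that all costs are at most $\eps^{\kappa'}L$ does not allow rounding with relative loss
$O(\eps)$.

\section{A Matching Rounding Algorithm}

Pipage rounding moves along directions in which $F$ is convex. With several
constraints, the sign pattern of the Hessian does not guarantee such a direction: a
symmetric matrix with zero diagonal and non-positive entries can be negative definite
on a subspace of codimension two \cite{CFJK}. We show that some cost-preserving
direction is always \emph{almost} convex.

\subsection{A Geometric Lemma}

\begin{lemma}\label{lem:direction}
There is a constant $C_0=C_0(d)\ge1$ with the following property. Let $I$ be a finite
set with vectors $c(i)\in\R^d$ and weights $s_i\in(0,1]$, where
$V=\sum_{i\in I}s_i\ge64d^2$. Let $H$ be a symmetric $I\times I$ matrix with zero diagonal
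and non-positive entries, and let $\sigma>0$ satisfy
$\sum_{i,j}s_is_jH_{ij}^2\le\sigma^2$. Then some $v\ne0$ satisfies
\[
\sum_iv_ic(i)=0\qquad\text{and}\qquad v^\top Hv\ge-C_0\,\sigma\,V^{-1-2/m}\,\|v\|^2 .
\]
\end{lemma}

\begin{proof}
If some $c(i)$ is zero, take $v=e_i$. Otherwise, let $d'\le d$ be the dimension of the
span of the $c(i)$. An invertible linear map from this span to $\R^{d'}$ takes them to
vectors $\theta_i\neq0$ for which $\sum_is_i\theta_i\theta_i^\top$ is the identity. In
particular, $\sum_is_i\|\theta_i\|^2\le d$.

We will choose a move $w$ on one or two coordinates, and spread its cost over all the
coordinates. Let $W$ be the matrix with rows $s_i\theta_i^\top$. For $w\in\R^I$ put
\[
\xi=\sum_iw_i\theta_i,\qquad v=w-W\xi .
\]
Then $\sum_iv_i\theta_i=0$, and hence $\sum_iv_ic(i)=0$. Also
$\|W\xi\|^2\le\sum_is_i\ip{\theta_i}{\xi}^2=\|\xi\|^2$. With
$q_i=2W^\top He_i-W^\top HW\theta_i$ we get
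\begin{equation}\label{eq:move}
v^\top Hv=w^\top Hw-\Big\langle\xi,\sum_iw_iq_i\Big\rangle,\qquad \|v\|\ge\|w\|-\|\xi\| .
\end{equation}
Let $\Sigma=\mathrm{diag}(\sqrt{s_i})$. Then $W=\Sigma Y$, where $Y$ has orthonormal
columns, and $\Sigma H\Sigma$ has Frobenius norm at most $\sigma$. Therefore
$\sum_is_i\|W^\top He_i\|^2\le\sigma^2$, and $W^\top HW$ has operator norm at most $\sigma$.
It follows that
\[
\sum_is_i\|q_i\|^2\le(2+\sqrt d)^2\sigma^2\le9d\sigma^2 .
\]
Let $\tau=2\sqrt{d/V}$, so that $\tau\le1/(4\sqrt d)$. Call $i$ \emph{good} if
$\|\theta_i\|\le\tau$ and $\|q_i\|\le3\sigma\tau$. By Markov's inequality, the good indices
have total weight at least $V/2$. Thus there are at least $V/2$ of them.

Write $a_i=\|\theta_i\|_\infty$. Classify each good index by the integer $t\ge0$ with
$2^{-t-1}\tau<a_i\le2^{-t}\tau$, and by a facet of the cube $[-1,1]^{d'}$ that contains
$\theta_i/a_i$. There are at most $2d$ facets, and $\sum_{t\ge0}2^{-t/2}<4$. Hence some
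class $J$, with parameter $t$, satisfies
\begin{equation}\label{eq:class}
|J|\ge 2^{-t/2}\,V/(16d).
\end{equation}

Suppose first that $J=\{i\}$. Then $2^{-t}=O(V^{-2})$. For $w=e_i$, \eqref{eq:move} gives
$\|v\|\ge1/2$ and
\[
v^\top Hv=-\ip{\theta_i}{q_i}\ge-3\sqrt d\,2^{-t}\sigma\tau^2\ge-O(\sigma V^{-3}).
\]
This suffices, since $1+2/m\le3$.

Now suppose that $|J|\ge2$. Let $\pi$ be the orthogonal projection onto the linear
hyperplane parallel to the facet of $J$, and let $\mu=6\sigma2^t$. For $i\in J$ we have
$\|q_i\|/a_i\le\mu$. So the points
\[
\frac{\theta_i}{a_i}+\frac{\pi(q_i)}{\mu a_i}\qquad(i\in J)
\]
have norm at most $\sqrt d+1$, and they lie in an affine space of dimension at most $m$.
By the pigeonhole principle, the points of two distinct indices $i,j\in J$ are at
distance $O(|J|^{-1/m})$. Take $w=e_i/a_i-e_j/a_j$ and $\zeta=\pi(q_i/a_i-q_j/a_j)$. Then
$w^\top Hw=-2H_{ij}/(a_ia_j)\ge0$, the vector $\xi$ is parallel to the facet, and
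$\|\xi+\zeta/\mu\|=O(|J|^{-1/m})$. By \eqref{eq:move} and \eqref{eq:class},
\[
-v^\top Hv\le\ip{\xi}{\zeta}\le\frac\mu4\,\|\xi+\zeta/\mu\|^2
=O\big(\sigma2^t|J|^{-2/m}\big)=O\big(\sigma4^tV^{-2/m}\big).
\]
Finally, $\|v\|\ge2^t/\tau-2\sqrt d\ge2^{t-1}/\tau$, that is, $\|v\|^2\ge4^tV/(16d)$.
Dividing the two bounds completes the proof.
\end{proof}

\subsection{Rounding Instances with Bounded Marginal Values}

Scale $f$ so that $M=1$. Let $k\ge3$ be an integer with $k\ge\min\{n,F^*\}$. Define
\[
\lambda(t)=12\,C_0\sqrt{\min\{t,k\}}\;t^{-1-2/m}\quad(t\ge1),\qquad
\lambda(t)=\lambda(1)\quad(0\le t\le1),
\]
and let $\varphi(t)=\int_0^t\lambda$. Since $\lambda$ is non-increasing, $\varphi$ is
concave. Moreover,
\begin{equation}\label{eq:integral}
0\le\varphi(t)\le12\,C_0\Big(1+\int_1^ks^{\gamma-1}\,ds+\frac m2\,k^\gamma\Big)=O(\Gamma(k)).
\end{equation}
The three cases in the definition of $\Gamma$ correspond to the sign of $\gamma$ in this
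integral. The algorithm is a local search on the potential
$\Psi(y)=F(y)-2\varphi(V(y))$. Let $V_1=64d^2+1$ and $\eta=n^{-5}$.

\medskip\noindent
{\bf Rounding Algorithm for Bounded Marginal Values}\\
{\bf Input:} An instance of $\SUB$ with a $1$-bounded function, a feasible vector $x$,
and $k$.
\begin{enumerate}
\item Set $y=x$. While $V(y)\ge V_1$:
\begin{enumerate}
\item Let $I=\{i:1/n\le y_i\le1-1/n\}$. Among the unit vectors $v$ supported on $I$
with $\sum_iv_ic(i)=0$, find one that maximizes $v^\top\nabla^2F(y)\,v$ up to an additive
error of $n^{-3}$.
\item Replace $y$ by the one of $y\pm\eta v$ with the larger potential, up to an additive
error of $n^{-13}/4$.
\end{enumerate}
\item Let $S_0=\{i:y_i\ge1/2\}$. For each $r$, mark the $2V_1$ elements of $S_0$ with the
largest cost $c_r$, or all of $S_0$ if it is smaller. Return the set $S$ of unmarked
elements of $S_0$.
\end{enumerate}

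\begin{lemma}\label{lem:alg}
The algorithm stops after $O(n^{13}(n+\Gamma(k)))$ iterations. It returns a feasible set
$S$ with $f(S)\ge F(x)-O(\Gamma(k))$.
\end{lemma}

\begin{proof}
Consider an iteration. Write $V=V(y)$, $H=\nabla^2F(y)$ and $s_i=y_i(1-y_i)$, and note
that $n\ge4V_1$. The indices outside $I$ have total weight at most $1$, so
$\sum_{i\in I}s_i\ge\max\{V/2,64d^2\}$. By Lemma~\ref{lem:hessian} and the choice of $k$,
we may apply Lemma~\ref{lem:direction} on $I$ with $\sigma^2=2\min\{V,k\}$. The maximum
in Step 1(a) is therefore at least $-\lambda(V)$. As $\lambda(V)\ge n^{-3}$, the chosen
vector has $v^\top Hv\ge-2\lambda(V)$.

Both points $y\pm\eta v$ lie in $[0,1]^U$ and have the same cost as $y$. By Taylor's
theorem and Lemma~\ref{lem:derivatives}, the average of $F$ over them is at least
$F(y)-\lambda(V)\eta^2-n^{3/2}\eta^3$. The average of $V(\cdot)$ over them is $V-\eta^2$, so
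by concavity the average of $\varphi(V(\cdot))$ is at most $\varphi(V)-\lambda(V)\eta^2$.
Hence the average potential exceeds $\Psi(y)$ by at least
\[
\lambda(V)\eta^2-n^{3/2}\eta^3\ge n^{-13}/2 .
\]
Each iteration thus increases $\Psi$ by at least $n^{-13}/4$. The range of $\Psi$ has
length $O(n+\Gamma(k))$, which bounds the number of iterations. By \eqref{eq:integral},
the final vector satisfies $F(y)\ge\Psi(y)\ge\Psi(x)\ge F(x)-O(\Gamma(k))$.

In Step 2 we have $\|y-\one_{S_0}\|_1\le2V(y)<2V_1$. Therefore $f(S_0)\ge F(y)-2V_1$. The
set $S_0$ exceeds $L_r$ by at most $\sum_{i\in S_0}(1-y_i)c_r(i)$. The coefficients in
this sum lie in $[0,1]$ and add up to less than $2V_1$, so the sum is at most the cost of
the elements marked for $r$. Thus $S$ is feasible, and $f(S)\ge f(S_0)-2dV_1$.
\end{proof}

Step 1(a) is an approximate eigenvector computation. Both parts of Step 1 need only
values of $F$ to inverse polynomial accuracy. Since the values of $f$ lie in an
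interval of length $n$, polynomially many samples give this accuracy with exponentially
small failure probability. We need not know $F^*$: we try each $k\in\{3,\dots,n+3\}$,
abandon any run that exceeds the bound on the number of iterations, and keep the best
set found (the empty set if there is none). This proves the following.

\begin{theorem}\label{thm:round}
Fix $d$. There is a polynomial time randomized algorithm that, given $M>0$, an
instance of $\SUB$ with an $M$-bounded function, and a feasible vector $x$, returns a
feasible set $S$. With probability at least $2/3$,
\[
f(S)\ge F(x)-O\big(M\,\Gamma(k)\big),\qquad\text{where } k=\max\{3,\min\{n,F^*/M\}\}.
\]
With an oracle for $F$, the algorithm is deterministic.
\end{theorem}

\subsection{From a Solver to an Approximation Algorithm}

We now combine this rounding with the enumeration used in \cite{KST,Sv}.

\medskip\noindent
{\bf Reduction for Monotone $\SUB$}\\
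{\bf Input:} A monotone instance with $f(\emptyset)=0$, a solver, and an integer $h\ge3$.
\begin{enumerate}
\item Record every feasible set of at most $h$ elements.
\item For every feasible $T$ with $|T|=h$ and $f(T)>0$, let $M=f(T)/h$ and
$U'=\{i\notin T:f_T(\{i\})\le M\}$. The \emph{residual instance} has universe $U'$,
function $f_T$ and budget $L-\sum_{i\in T}c(i)$.
\begin{enumerate}
\item If the solver is strong, apply it to the residual instance to get $x$. Otherwise,
apply it to $f$ on $U'\cup T$, with the residual budget and with zero costs on $T$, and let
$x$ be the restriction of its answer to $U'$.
\item Round $x$ to a set $S$ in the residual instance by Theorem~\ref{thm:round}, and
record $S\cup T$.
\end{enumerate}
\item Return the best recorded set.
\end{enumerate}

\begin{theorem}\label{thm:reduce}
Fix $d$ and $\alpha\in(0,1)$, and consider monotone functions with $f(\emptyset)=0$.
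\begin{enumerate}
\item Given a strong $\alpha$-solver, ratio $\alpha$ is achievable in time $n^{O(\Gamma(n))}$.
\item Given an $\alpha$-solver and $\eps\in(0,1/2)$, ratio $\alpha-\eps$ is achievable in
time $n^{O(h)}$. Here $h=O(1/\eps)$ for $d\le4$, $h=O(\eps^{-1}\ln(1/\eps))$ for $d=5$, and
$h=O(\eps^{-\kappa})$ for $d\ge6$.
\end{enumerate}
\end{theorem}

\begin{proof}
All recorded sets are feasible. Let $O$ be optimal; we may assume that $|O|>h$ and
$\OPT>0$. Order $O$ greedily by marginal value, and let $T$ consist of its first $h$
elements. Then $f(T)>0$ and $O\setminus T\subseteq U'$. On $U'$ the function $f_T$ is
non-negative and $M$-bounded.

With a strong solver,
\[
f(T)+F_T(x)\ge f(T)+\alpha(\OPT-f(T))=\alpha\OPT+(1-\alpha)hM .
\]
Rounding loses $O(M\Gamma(n))$, and the last term covers this loss for some
$h=O(\Gamma(n)/(1-\alpha))$.

With an ordinary solver, monotonicity gives $f(T)+F_T(x)\ge\alpha\OPT$. Let $F_T^*$ be the
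continuous optimum of the residual instance. Applying Theorem~\ref{thm:round} to a
maximizer, and using $\Gamma(k)\le\sqrt k$, we get $F_T^*\le\OPT+O(M+\sqrt{MF_T^*})$. Hence
$F_T^*=O(\OPT)$, and rounding loses $O(M\,\Gamma(\OPT/M))$. Now $\OPT/M\ge h$, and
$\Gamma(t)/t$ decreases for $t\ge3$. So the loss is $O(\OPT\cdot\Gamma(h)/h)$, which is at
most $\eps\OPT$ for a suitable $h$ of the stated order.
\end{proof}

\section{Lower Bounds for Black-Box Reductions}

An integrality gap alone does not rule out a reduction, which may query the solver on
other instances and combine the answers. We therefore hide a random transversal $O$
in the function, with a value slightly more than $1/\alpha$ times that of any feasible
set the reduction can find. The gap of Lemma~\ref{lem:g} lets the solver meet its
guarantee without revealing anything about $O$.

We allow more general queries than before. A solver query is a pair $(T,P)$, where
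$T\subseteq U$ and $P\subseteq[0,1]^U$ is any compact convex set containing $0$. An answer
$y\in P$ is \emph{valid} for $f$ if
\begin{equation}\label{eq:valid}
F(y\vee\one_T)\ge\alpha f(S\cup T)+(1-\alpha)f(T)\qquad\text{for all $S$ with }\one_S\in P,
\end{equation}
where $\vee$ is the coordinatewise maximum. This is exactly the guarantee for $f_T$.
Queries to an ordinary solver have $T=\emptyset$.

\subsection{Hiding a Transversal}

Fix $d\ge6$ and $\alpha\in(1-1/e,1)$. Then $\beta=(1-\alpha)/\alpha$ satisfies
$\beta(1-1/e)<1/e$. Choose constants $\tau,\nu\in(0,1/2)$ and $s_0\ge2$ with
\[
z_0:=e^{-1}-\tau e^{-\tau}>\beta(1-e^{-1}+\nu),\qquad e^{-s_0}\le\tau e^{-\tau}.
\]
Let $u(a)=e^{-a}$ on $[0,\tau]$, continued along its tangent as $u(a)=(1+\tau-a)e^{-\tau}$ on
$[\tau,1]$. For $s,b\ge0$ and $a\in[0,1]$ define
\begin{align*}
\psi(s)&=\min\{1-e^{-s},\,1-e^{-s_0}\}+\nu s,\\
\phi(a,b)&=\min\{1-u(a)e^{-b},\,1-e^{-s_0}\}+\nu(a+b),\\
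Z(a,b)&=\big(\phi(a,b)-\psi(a+b)\big)/z_0 .
\end{align*}
The function $\psi$ is concave, with slopes in $[\nu,2]$. Since $u(a)\le e^{-a}$, we have
$Z\ge0$. Also $Z(1,0)=1$, and $Z(a,b)=0$ if $a\le\tau$ or $a+b\ge s_0$. Put
$c_*=\nu\tau e^{-s_0}$.

\begin{lemma}\label{lem:sharp}
If $Z(a,b)>0$, then $Z(a,b)\le1$ and
\[
\psi(a+b)-\psi(b)-\psi(1)Z(a,b)\ge c_*(1-a+b).
\]
\end{lemma}

\begin{proof}
We have $a>\tau$ and $a+b<s_0$. On $[\tau,1]$ the function $e^{-a}-u(a)$ is convex, with
values $0$ and $z_0$ at the endpoints. Hence
\[
Z(a,b)\le e^{-b}\,\frac{a-\tau}{1-\tau}\le e^{-b}\big(a-\tau(1-a)\big)\le1 .
\]
Next, $\psi(a+b)-\psi(b)=e^{-b}\psi(a)+\nu a(1-e^{-b})$, and $\psi(a)\ge a\psi(1)$. So the
left side in the lemma is at least $e^{-b}\psi(1)\tau(1-a)+\nu\tau(1-e^{-b})$. It remains to
use $\psi(1)\ge\nu$, $1-e^{-b}\ge be^{-b}$ and $b\le s_0$.
\end{proof}

Let $\mu=(1-\alpha)c_*/12$, and choose $p$ so that $\rho=1/p\le\min\{c_*/32,\,\tau/(4s_0)\}$.
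Take the universe, costs and budget of Section~\ref{sec:construction}, and $g,\Lambda$ from
Lemma~\ref{lem:g}. Put
\[
W=K\psi(1),\qquad \Delta=\mu\Lambda/8 .
\]
Thus $\Delta\to\infty$ and $\Delta=o(n)$. From now on $n$ is large. For a transversal $O$ define
\[
f_0(S)=K\psi\Big(\frac{|S|}K\Big)+\mu g(S),\qquad
f_O(S)=f_0(S)+(\beta W+\Delta)\,Z\Big(\frac{|S\cap O|}K,\frac{|S\setminus O|}K\Big).
\]

\begin{lemma}\label{lem:functions}
The functions $f_0$ and $f_O$ are monotone and submodular, and vanish on $\emptyset$. Every
feasible $S$ has $f_0(S)\le W$, while $f_O(O)=W/\alpha+\Delta$.
\end{lemma}

\begin{proof}
The function $u$ is positive, decreasing and convex. So both partial derivatives of
$1-u(a)e^{-b}$ are positive, and non-increasing in both variables. Taking the minimum
with a constant keeps a monotone submodular function monotone and submodular. Thus,
with $a=|S\cap O|/K$ and $b=|S\setminus O|/K$, the set functions $K\phi(a,b)$ and $K\psi(a+b)$
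are submodular, with marginal values at least $\nu$.

Since $\beta\psi(1)<z_0$, we have $\beta W+\Delta\le Kz_0$. Hence $f_O-\mu g$ is a convex
combination of these two functions, and $f_0-\mu g$ is the second of them. Adding $\mu g$
preserves submodularity, and it preserves monotonicity because $\mu\le\nu$. For feasible
$S$, Lemma~\ref{lem:g} gives $f_0(S)\le W-(\nu-\mu)(K-|S|)\le W$. The values at $\emptyset$
and $O$ follow from $g(\emptyset)=g(O)=0$ and $Z(1,0)=1$.
\end{proof}

\subsection{Answering the Queries}

Let $O$ be a uniformly random transversal. For a fixed $w\in[0,1]^U$, the variable
$\ip{w}{\one_O}$ has mean $\rho\|w\|_1$. It is a sum of independent terms $Y\in[0,2]$, one
for each block. Since $e^{Y/2}\le1+Y$ on this interval,
\begin{equation}\label{eq:mgf}
\E\big[e^{\ip{w}{\one_O}/2}\big]\le e^{\rho\|w\|_1},\qquad\text{and so}\qquad
\Pr\big[|S\cap O|\ge2\rho|S|+t\big]\le e^{-t/2}
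\end{equation}
for every fixed $S$ and $t\ge0$. If $f_O(S)\ne f_0(S)$, then $|S|<s_0K$ and
$|S\cap O|>\tau K\ge2\rho|S|+\tau K/2$. Therefore every fixed $S$ satisfies
\begin{equation}\label{eq:value}
\Pr[f_O(S)\ne f_0(S)]\le e^{-\tau K/4}.
\end{equation}

For each query $(T,P)$, fix a maximizer of $F_0(y\vee\one_T)$ over $y\in P$, and call it the
\emph{default answer}. It does not depend on $O$.

\begin{lemma}\label{lem:solver}
For a fixed query $(T,P)$, the default answer is invalid for $f_O$ with probability at
most $e^{-K/8}+e^{-\tau K/4}+e^{-\Delta/2}$. If $T=\emptyset$, the probability is at most
$e^{-K/8}$.
\end{lemma}

\begin{proof}
Let $\cB$ be the set of transversals $O$ for which the default answer is invalid, and
\begin{equation}\label{eq:typical}
f_O(T)=f_0(T),\qquad |T\cap O|\le2\rho|T|+\Delta .
\end{equation}
By \eqref{eq:mgf} and \eqref{eq:value}, condition \eqref{eq:typical} fails with probability
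at most $e^{-\tau K/4}+e^{-\Delta/2}$. It never fails for $T=\emptyset$. So it suffices to
derive a contradiction from $\Pr[\cB]\ge e^{-K/8}$.

Let $A=\max_{y\in P}F_0(y\vee\one_T)$. For each $O\in\cB$, take a set that violates
\eqref{eq:valid}, and let $S_O$ be its union with $T$. As $F_O\ge F_0$, we have
\begin{equation}\label{eq:violate}
f_0(S_O)\le A<\alpha f_O(S_O)+(1-\alpha)f_0(T).
\end{equation}
Let $t_O$ be the size of the symmetric difference of $S_O$ and $O$.

\begin{claim}\label{cl:close}
Every $O\in\cB$ satisfies $t_O\le2\Delta/\mu$ and $A<K\psi(|S_O|/K)-\mu t_O+7\Delta$.
\end{claim}
\begin{proof}
Write $S=S_O$, $a=|S\cap O|/K$, $b=|S\setminus O|/K$, $Z=Z(a,b)$ and $t=t_O=K(1-a+b)$. Put
$X=f_0(S)-f_0(T)-WZ$. Since $\alpha\beta=1-\alpha$, \eqref{eq:violate} reads
\[
f_0(S)\le A<f_0(S)-(1-\alpha)X+\alpha\Delta Z .
\]
If $Z=0$, then $X\ge0$ by monotonicity, which is impossible. So Lemma~\ref{lem:sharp} applies.

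From $T\subseteq S$ and \eqref{eq:typical} we get $|T|\le Kb+2\rho|T|+\Delta$. As $\rho\le1/4$ and
$Kb\le t$, this gives $|T|\le Kb+4\rho t+2\Delta\le2t+2\Delta$. The function $g$ is
$1$-bounded and vanishes on $\emptyset$ and $O$, so $g(T)\le|T|$ and $|g(S)|\le t$. Hence
\[
f_0(T)\le K\psi(b)+8\rho t+4\Delta+\mu(2t+2\Delta),\qquad |f_0(S)-K\psi(a+b)|\le\mu t .
\]
By Lemma~\ref{lem:sharp}, $X\ge(c_*-8\rho-3\mu)t-6\Delta\ge c_*t/2-6\Delta$. Consequently,
\[
f_0(S)\le A<f_0(S)-6\mu t+7\Delta\le K\psi(|S|/K)-5\mu t+7\Delta .
\]
Both statements follow.
\end{proof}

Let $\bar y$, $\bar o$ and $\bar t$ be the averages of $\one_{S_O}$, $\one_O$ and $t_O$ over
$O\in\cB$, and let $\bar s=\|\bar y\|_1/K$. By Claim~\ref{cl:close} and the concavity of $\psi$,
\begin{equation}\label{eq:upper}
A<K\psi(\bar s)-\mu\bar t+7\Delta,\qquad \bar s\in[\tfrac12,\tfrac32].
\end{equation}

\begin{claim}\label{cl:average}
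$F_0(\bar y)\ge K\psi(\bar s)-\mu\bar t+8\Delta-O(1)$.
\end{claim}
\begin{proof}
By Jensen's inequality and \eqref{eq:mgf} with $w=\bar o$,
\[
e^{\|\bar o\|^2/2}\le\E\big[e^{\ip{\bar o}{\one_O}/2}\,\big|\,O\in\cB\big]\le e^{\rho K+K/8}.
\]
Thus $\|\bar o\|^2\le3K/4$, and $V(\bar o)=K-\|\bar o\|^2\ge K/4$. Lemma~\ref{lem:g} gives
$G(\bar o)\ge\Lambda$. Since $\|\bar y-\bar o\|_1\le\bar t$, Lemma~\ref{lem:derivatives} gives
$\mu G(\bar y)\ge8\Delta-\mu\bar t$.

The function $\psi$ is Lipschitz, $|\psi''|\le1$ on $(0,2)$, and $\bar s\le3/2$. So there is a
constant $C$ with $\psi(s)\ge\psi(\bar s)+\psi'(\bar s)(s-\bar s)-C(s-\bar s)^2$ for all $s\ge0$.
For $R\sim\bar y$, the size $|R|$ has mean $\bar sK$ and variance at most $\bar sK$. Hence
$\E[K\psi(|R|/K)]\ge K\psi(\bar s)-O(1)$. Adding the two bounds proves the claim.
\end{proof}

As $P$ is convex, $\bar y=y\vee\one_T$ for some $y\in P$. So $A\ge F_0(\bar y)$. For large $n$,
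Claim~\ref{cl:average} then contradicts \eqref{eq:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $d\ge6$ and $\alpha\in(1-1/e,1)$. The following hold for reductions for monotone $\SUB$,
even with unlimited computation.
\begin{enumerate}
\item A reduction that achieves ratio $\alpha$ from a strong $\alpha$-solver needs
$\exp(\Omega(n^\gamma/\sqrt{\ln n}))$ queries, for infinitely many $n$.
\item For every sufficiently small $\eps>0$, a reduction that achieves ratio $\alpha-\eps$
from an $\alpha$-solver needs $\exp(\Omega(n))$ queries on instances with
$n=\Theta\big((\eps\sqrt{\ln(1/\eps)})^{-\kappa}\big)$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
Equip $f_O$ with the solver that returns the default answer when it is valid, and an
optimal integral point otherwise. Consider a reduction that makes at most $N$ queries,
and fix its random choices. Run it on $f_0$ with the default answers, for at most $N$
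queries. This determines a sequence of queries and possibly an output, all independent
of $O$. Regard the output as one more value query.

Call a query \emph{revealing} if its answer for $f_O$ differs from its answer in this run.
By \eqref{eq:value} and Lemma~\ref{lem:solver}, each query is revealing with probability
at most some $\pi_n$, where $\pi_n=e^{-\Omega(\Delta)}$ for a strong solver and
$\pi_n=e^{-\Omega(n)}$ for an ordinary one. If no query is revealing, the run on $f_O$ is
identical. By Lemma~\ref{lem:functions}, a feasible output then has ratio at most
\[
\frac{W}{W/\alpha+\Delta}=\alpha-\eps_n,\qquad\text{where }
\eps_n=\Theta(\Delta/n)=\Theta\big(n^{-1/\kappa}/\sqrt{\ln n}\big).
\]
Averaging over the random choices, there is an $O$ for which the reduction exceeds this
ratio with probability at most $(N+1)\pi_n$. Success therefore requires
$N+1\ge2/(3\pi_n)$. This proves Part 1. For Part 2, take the largest $\ell$ with
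$\eps_n>\eps$. Since $n=\Theta(\ell^m)$, the size $n$ is as stated.
\end{proof}

In particular, for $\kappa'<\kappa$, no reduction from an $\alpha$-solver achieves ratio
$\alpha-\eps$ in time $n^{O(\eps^{-\kappa'})}$.

\section{Discussion}

For $d\ge6$ and $1-1/e<\alpha<1$, the loss of $\eps$ in the conversion of \cite{KST} cannot be
removed by any polynomial time black-box method. For monotone functions and an ordinary
solver, the exponent $\eps^{-4}$ in its running time can be lowered to $\eps^{-\kappa}$, and to
no smaller power. The value of $\kappa$ is $10/9$ at $d=6$ and tends to $2$ as $d$ grows.

We do not know whether the rounding loss is bounded for $d=5$, or whether the factor
$\sqrt{\ln n}$ between Theorems~\ref{thm:gap} and~\ref{thm:round} can be closed.
Theorem~\ref{thm:lower} does not cover $\alpha=1-1/e$, so it does not address the more
specific question in \cite{KST} about that ratio. Its hard instances have size polynomial
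in $1/\eps$, so it is also consistent with running times of the form
$2^{\mathrm{poly}(1/\eps)}n^{O(1)}$.

\appendix
\section{Basic Properties of the Extension}\label{app}

\begin{lemma}\label{lem:derivatives}
Let $f$ be submodular and $1$-bounded. On $[0,1]^U$, the Hessian of $F$ has zero diagonal and
non-positive entries, and each off-diagonal entry is a signed sum of four values of $F$.
Moreover, $|F(y)-F(y')|\le\|y-y'\|_1$, and all third partial derivatives of $F$ lie in $[-4,4]$.
\end{lemma}

\begin{proof}
The function $F$ is affine in each variable. So a derivative that repeats a variable is
zero, and a derivative in distinct variables is the corresponding iterated difference
between the values $1$ and $0$ of these variables. It equals the expectation of the same
difference of $f$. First differences of $f$ lie in $[-1,1]$, second differences are
non-positive, and a third difference is a signed sum of four first differences.
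\end{proof}

\begin{lemma}\label{lem:hessian}
Let $f$ be non-negative, submodular and $1$-bounded. For $y\in[0,1]^U$, let $s_i=y_i(1-y_i)$ and
$H=\nabla^2F(y)$. Then
\[
\sum_{i,j}s_is_jH_{ij}^2\le\min\{V(y),\,2F(y)\}.
\]
\end{lemma}

\begin{proof}
Let $R\sim y$, let $X_j$ indicate that $j\in R$, and let
$D_i=f(R\cup\{i\})-f(R\setminus\{i\})$. Then $\E[D_i(X_j-y_j)]=s_jH_{ij}$. The variables
$(X_j-y_j)/\sqrt{s_j}$ with $s_j>0$ are orthonormal, so Bessel's inequality gives
\[
\sum_js_jH_{ij}^2\le\E[D_i^2]\le\E|D_i|\le1 .
\]
Multiplying by $s_i$ and summing gives the bound $V(y)$. For the other bound, note that $D_i$
is independent of $X_i$. Hence
\[
\sum_is_i\,\E|D_i|\le\E\Big[\sum_{i\in R^+}D_i+\sum_{i\in R^-}|D_i|\Big],
\]
where $R^+=\{i\in R:D_i>0\}$ and $R^-=\{i\notin R:D_i<0\}$. By submodularity, the first sum
is at most $f(R)-f(R\setminus R^+)$, and the second is at most $f(R)-f(R\cup R^-)$. As $f$ is
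non-negative, each is at most $f(R)$.
\end{proof}

\end{document}
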